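# Variable selection for additive model under strong mixing: sharp limits on dimension and strength

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, when a bounded number of significant variables in an additive model can be selected consistently from strongly mixing data with finite-variance errors. Let $n$ be the sample size, $d$ the number of variables and $p$ the smoothness of the components. Under geometric mixing, selection is possible if and only if $\log d\lesssim n/\log n$ and every significant component has strength at least of order $n^{-1}\log d+(n^{-1}\sqrt{\log d})^{4p/(4p+1)}$. Both limits are attained by a robust form of the CUREST rule of Yang, Xue, and Yang (2016), whose theorem requires $d=\mathcal O(\log n)$ and strengths bounded away from zero. Beyond the first limit every method fails, even for one fixed signal, uniform covariates and independent Gaussian errors. For mixing coefficients of order $\exp(-ck^\gamma)$ with $2/(4p+1)<\gamma<1$, the first limit becomes $n^\gamma$. If the data are also absolutely regular, uniformly in $d$ and at any rate, the whole range $\log d=o(n)$ is available.

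**Keywords:** additive model; CUREST; maximal correlation; minimax lower bound; spline; strong mixing; variable selection

**AMS Subject Classification:** 62G08; 62G20; 62M10

## 1. Introduction

Two questions arise in any variable selection problem: how many candidates can be examined, and how weak a significant variable may be. We answer both for the additive model of Stone (1985) with serially dependent observations.

For mixing data, Huang and Yang (2004) proved consistency of a spline BIC method with a fixed number $d$ of variables. Yang, Xue, and Yang (2016) ranked the fitted components by their empirical strengths and thresholded the CUmulative Ratios of Empirical Strengths Total (CUREST). Their Theorem 4.2 gives consistency under geometric strong mixing, for a fixed number of significant variables whose smallest strength $\lambda_{\min}$ is bounded away from zero. Its conditions force $d=\mathcal O(\log n)$. Penalised methods in higher dimension were studied under $\beta$- or $\phi$-mixing by Zhou and Raskutti (2018) and Yang, Yu, Wang, and Zhao (2018).

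More is known for independent data, see for instance Ravikumar, Lafferty, Liu, and Wasserman (2009), Huang, Horowitz, and Wei (2010) and Fan, Feng, and Song (2011). Comminges and Dalalyan (2012) showed that the limit on dimension is $\log d\asymp n$ when the number of relevant variables is fixed. Sharp limits on strength are available in Gaussian white noise, see Butucea and Stepanova (2017). The closest result for an unknown random design is Corollary 3 of Wahl (2014), which treats independent data with Gaussian errors and a known, possibly growing, number of significant variables. When that number is fixed, it requires $\lambda_{\min}^{-1/(2p)}\log^4d\lesssim n$ and $\lambda_{\min}\gtrsim v_n$, where

$$
v_n=\frac{\log d}{n}+\left(\frac{\sqrt{\log d}}{n}\right)^{4p/(4p+1)}. \tag{1}
$$

We consider strong mixing coefficients $\alpha(k)\le c_1\rho^{k^\gamma}$, so that $\gamma=1$ is the setting of Yang et al. (2016). Put

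$$
\kappa_n=n^\gamma\ \ (\gamma<1),\qquad \kappa_n=n/\log n\ \ (\gamma=1),\qquad \kappa_n=n\ \ (\gamma>1). \tag{2}
$$

For $\gamma>2/(4p+1)$ we prove that, up to constants, uniformly consistent selection is possible exactly when

$$
\log d\lesssim\kappa_n\qquad\text{and}\qquad\lambda_{\min}\gtrsim v_n .
$$

Thus dependence, heteroscedasticity and heavy tails leave the Gaussian limit on strength unchanged, while strong mixing lowers the limit on dimension. To our knowledge neither the sufficiency of these conditions for mixing data nor the necessity of the first has been established before. The loss in dimension concerns the joint behaviour of the covariates: it disappears if the vector process is also $\beta$-mixing, uniformly in $d$, however slowly.

Several tools are borrowed. The Cantor-like placement of blocks and its dyadic analysis come from Merlevède, Peligrad, and Rio (2009). The idea of controlling most block estimates in every direction is that of Lugosi and Mendelson (2019), and we implement it by Gaussian perturbation as in Catoni and Giulini (2017). The lower bound on strength is the mixture argument of Ingster (see Ingster and Suslina 2003), included for completeness. The lower bound on dimension needs exponentially many covariates that are jointly mixing, with constants free of $d$, while some of them copy the significant covariate throughout the sample. Constructing them is the main step.

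Section 2 states the model and Section 3 the blockwise spline estimators. Section 4 contains the selection rule and the main theorems. Section 5 summarises the computation and Section 6 discusses limitations. Proofs are in the appendix.

## 2. The model

Let $\{(Y_t,\mathbf X_t)\}_{t\in\mathbb Z}$ be strictly stationary, with $\mathbf X_t=(X_{t1},\dots,X_{td})\in[0,1]^d$, and observed for $1\le t\le n$. Its law may depend on $n$. Throughout, $d=d_n\to\infty$ and $\log d=o(n)$. We assume

$$
Y_t=m(\mathbf X_t)+\varepsilon_t,\qquad m(\mathbf x)=m_0+\sum_{l=1}^dm_l(x_l),\qquad \mathsf E\,m_l(X_{tl})=0. \tag{3}
$$

The strength of variable $l$ is $\lambda_l=\mathsf E\,m_l^2(X_{tl})$. Write $S_0=\{l:\lambda_l>0\}$ and $\lambda_{\min}=\min_{l\in S_0}\lambda_l$, with $\min\emptyset=\infty$. It is convenient to estimate the Lebesgue version

$$
\bar\lambda_l=\int_0^1\Big\{m_l(x)-\int_0^1m_l\Big\}^2\,\mathrm dx .
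$$

The symbol $|\cdot|$ denotes Euclidean norm for vectors and cardinality for sets.

## 3. Additive spline estimation

Fix an integer $p\ge2$ and an upper bound $s\ge1$ for $|S_0|$. Let $N=p+\lceil v_n^{-1/(2p)}\rceil$. The splines of degree $p-1$ on $[0,1]$ with $N-p+1$ equally spaced interior knots and zero integral form a space of dimension $N$. Let $\mathbf B=(B_1,\dots,B_N)^{\mathsf T}$ be a basis that is orthonormal in $L_2[0,1]$.

The splines are fitted on short blocks of time. Let $K=2^J$ be the smallest power of two with $K\ge(s+1)\log d$. For $1\le j\le J$ set

$$
b=\Big\lfloor\frac n{18K}\Big\rfloor,\qquad \tau_j=\frac1J+\frac1{j^2}+\frac1{(J+1-j)^2},\qquad g_j=\lfloor2^j\tau_jb\rfloor. \tag{4}
$$

A *pattern* of order $0$ is a block of $b$ consecutive times. A pattern of order $j$ consists of two patterns of order $j-1$ with $g_j$ unused times between them. Since $\sum_j\tau_j\le5$, a pattern of order $J$ has $K$ blocks and length at most $6Kb\le n/3$. We use two such patterns, one beginning at time $1$ and one ending at time $n$.

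For $U\subseteq\{1,\dots,d\}$ with $|U|\le2s$, and for each block, minimise

$$
\sum_{t\in\text{block}}\Big\{Y_t-\theta_0-\sum_{l\in U}\theta_l^{\mathsf T}\mathbf B(X_{tl})\Big\}^2, \tag{5}
$$

taking the solution of least norm. For given $U$ and $l\in U$, denote the fitted values of $\theta_l$ by $W_1,\dots,W_K$ in the first pattern and by $W_1',\dots,W_K'$ in the second.

Our assumptions are as follows. Their constants are positive and do not depend on $n$.

(A1) The strong mixing coefficients of $\{(Y_t,\mathbf X_t)\}$ satisfy $\alpha(k)\le c_1\rho^{k^\gamma}$ for $k\ge1$, where $\rho<1$ and $\gamma>2/(4p+1)$. Here $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over events $A$ determined by times $t\le0$ and $A'$ determined by times $t\ge k$.

(A2) $\mathsf E(\varepsilon_t\mid\mathbf X_t)=0$, $\mathsf E(\varepsilon_t^2\mid\mathbf X_t)\le\sigma^2$, and $\mathsf E(\varepsilon_t\varepsilon_{t'}\mid\mathbf X_t,\mathbf X_{t'})=0$ for $t\ne t'$.

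(A3) Every subvector of $\mathbf X_t$ with at most $2s$ coordinates has a density between $M_1^{-1}$ and $M_2$ on its unit cube, where $M_1,M_2\ge1$.

(A4) For $1\le l\le d$, $\|m_l\|_\infty\le L$ and $m_l^{(p-1)}$ is Lipschitz with constant $L$.

(A5) $|S_0|\le s$.

Below, $c$ and $C$ are positive constants that depend only on those in (A1)–(A5). Statements for large $n$ hold uniformly over the laws satisfying these assumptions.

*Remark 3.1* Assumption (A2) covers heteroscedastic martingale differences. Assumption (A3) is weaker than a bound on the joint density of all $d$ variables, and it gives $M_1^{-1}\bar\lambda_l\le\lambda_l\le M_2\bar\lambda_l$. The last part of (A2) is the form of uncorrelatedness used in the proof of Theorem 3.1 of Yang et al. (2016). Remark 4.1 shows how to dispense with it.

**Theorem 3.1** *Assume* (A1)–(A5) *and fix $\eta\in(0,1)$. There is a constant $C_\eta$ such that the following holds for large $n$. Whenever $U\supseteq S_0$, $|U|\le2s$ and $l\in U$, there is a nonrandom $\vartheta\in\mathbb R^N$ with $\big||\vartheta|-\bar\lambda_l^{1/2}\big|\le CN^{-p}$ such that each of the $2K$ block estimates $W$ satisfies*

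$$
P\{|u^{\mathsf T}(W-\vartheta)|>C_\eta b^{-1/2}|u|\}\le\eta\qquad\text{for every }u\in\mathbb R^N .
$$

Only constant confidence is asked of a single block. High confidence comes from combining the blocks.

## 4. Selection of significant variables

Fix $U$ and $l\in U$. For nonempty $H\subseteq\{1,\dots,K\}$, let $w_H$ be the point of least norm in the convex hull of $\{W_i:i\in H\}$. Define

$$
T_H=\operatorname*{median}_{1\le j\le K}\,w_H^{\mathsf T}W_j',\qquad
\hat\lambda_l(U)=\max_{|I|\ge3K/4}\ \min_{|I'|\ge3K/4}T_{I\cap I'}, \tag{6}
$$

where $I,I'\subseteq\{1,\dots,K\}$. Put $\hat\lambda_l(U)=0$ if $l\notin U$. The *robust empirical strength* of variable $l$ is

$$
\hat\lambda_l=\Big\{\min_{|S|\le s}\ \max_{|S'|\le s}\hat\lambda_l(S\cup S')\Big\}_+ . \tag{7}
$$

Either $S$ or $S'$ may be taken to be $S_0$. The quantity in braces therefore lies between two estimates from correctly specified models, and misspecified fits need no analysis.

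Arrange the strengths as $\hat\lambda_{q_1}\ge\dots\ge\hat\lambda_{q_d}$. For a threshold $a_n>0$, the *robust CUREST rule* is

$$
\hat r_k=\frac{\hat\lambda_{q_k}}{1+\hat\lambda_{q_1}+\dots+\hat\lambda_{q_k}},\qquad\hat S=\{q_k:\hat r_k>a_n\}. \tag{8}
$$

The $1$ added to the denominator of Yang et al. (2016) allows all signals to be weak, or absent.

**Theorem 4.1** *Assume* (A1)–(A5). *There are constants $c_*,C_0>0$ such that, if*

(A6) $\log d\le c_*\kappa_n$,

*then for large $n$, with probability at least $1-12s/d$,*

$$
|\hat\lambda_l-\bar\lambda_l|\le C_0\{(\bar\lambda_lv_n)^{1/2}+v_n\}\qquad\text{for all }1\le l\le d .
$$

**Theorem 4.2** *Assume* (A1)–(A6). *There is a constant $C_1$ such that, if*

(A7) $C_1v_n\le a_n\le\lambda_{\min}/C_1$,

*then $P(\hat S=S_0)\ge1-12s/d$ for large $n$.*

In particular, $a_n=C_1v_n$ works whenever $\lambda_{\min}\ge C_1^2v_n$. For strengths bounded away from zero one may take $a_n=v_n^{1/2}$.

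*Remark 4.1* Let $\gamma=1$. Drop the last condition in (A2), and suppose instead that $\mathsf E(|\varepsilon_t|^{2+\nu}\mid\mathbf X_t)$ is bounded for some $\nu>0$, as Yang et al. (2016) do. Then Theorems 4.1 and 4.2 hold for the same estimator, with $v_n\log(1/v_n)$ replacing $v_n$ in the bounds, see Section A.2. For strengths bounded away from zero, consistency thus still holds up to $d=\exp(c_*n/\log n)$.

The next theorem shows that neither requirement can be weakened in order. Suprema over $\tilde S$ run over all selection rules based on the $n$ observations.

**Theorem 4.3** (a) *Let $\gamma\le1$. There is $C_*=C_*(c_1,\rho,\gamma)$ with the following property. Suppose $\log d\ge C_*\kappa_n$, and fix any $\mu\ne0$ that satisfies the bounds in* (A4) *and has $\int_0^1\mu=0$. For large $n$ there are laws $P_1,\dots,P_d$ satisfying* (A1)–(A5), *with $Y_t=\mu(X_{tl})+\varepsilon_t$ under $P_l$, such that*

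$$
\sup_{\tilde S}\ \min_{1\le l\le d}P_l(\tilde S=\{l\})\to0 .
$$

*Under each $P_l$, $\mathbf X_t$ is uniform on $[0,1]^d$, and the errors are iid $N(0,\sigma^2)$ and independent of the covariate process.*

(b) *For a sufficiently small $c>0$,*

$$
\sup_{\tilde S}\ \inf_PP(\tilde S=S_0)\to0,
$$

*where $P$ ranges over the laws of iid observations satisfying* (A1)–(A5) *and $\lambda_{\min}\ge cv_n$.*

Finally, let $\beta(k)$ be the coefficient of absolute regularity of $\{(Y_t,\mathbf X_t)\}$. It is the total variation distance between the joint law of the observations at times $t\le0$ and $t\ge k$ and the product of their two laws.

**Theorem 4.4** *Assume* (A1)–(A5), *and that $\beta(k)\le\bar\beta(k)$ for a sequence $\bar\beta(k)\to0$ not depending on $n$. Then Theorems* 4.1 *and* 4.2 *hold without* (A6), *with $1-o(1)$ in place of $1-12s/d$.*

*Remark 4.2* Take $\gamma=1$ and $n/\log n\ll\log d\ll n$. The rule (8) recovers fixed signals if the data are uniformly absolutely regular, whereas no rule can do so under geometric strong mixing alone. The same rule attains the limits in all cases, without knowledge of $\gamma$.

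## 5. Implementation

*Step 1.* Compute $N$ and the two patterns from $n,d,s,p$.

*Step 2.* Solve (5) on each block for each $U$ with $|U|\le2s$.

*Step 3.* Obtain each $w_H$ by quadratic programming, and evaluate (6) and (7).

*Step 4.* Order the strengths and apply (8).

*Remark 5.1* Steps 1–3 use none of the constants $c_1,\rho,\gamma,\sigma,M_1,M_2,L$. Since $2^K\le d^{2(s+1)}$, the number of least squares problems, quadratic programmes and comparisons is polynomial in $d$ for fixed $s$.

## 6. Discussion

Theorems 4.2–4.4 identify the largest dimension and the smallest strength that permit consistent selection. They are sharp in order, and we have not found the best constants. As in Yang et al. (2016), the smoothness is given and the number of significant variables is bounded. We also use a known bound on that number. The mixing constants are free of $d$, which permits only a bounded number of lags of any one series among the covariates.

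The robust rule is far more expensive than the single fit of the original CUREST. Its purpose is to show that the limits are attainable, and we make no claim about its numerical performance.

## Appendix

### A.1. Technical lemmas

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\varrho(\mathcal A,\mathcal B)$ be the supremum of $|\mathsf{Corr}(\phi,\psi)|$ over $\phi\in L_2(\mathcal A)$ and $\psi\in L_2(\mathcal B)$. For a stationary sequence, $\varrho(k)$ is this maximal correlation between times $t\le0$ and $t\ge k$. Clearly $\alpha(k)\le\varrho(k)$. We use three standard facts.

(F1) For $\mathcal A$-measurable $\phi$ and $\mathcal B$-measurable $\psi$, $|\mathsf{Cov}(\phi,\psi)|$ is at most $4\alpha(\mathcal A,\mathcal B)\|\phi\|_\infty\|\psi\|_\infty$. It is also at most $C_\nu\alpha(\mathcal A,\mathcal B)^{\nu/(2+\nu)}\|\phi\|_{2+\nu}\|\psi\|_{2+\nu}$ (Bosq 1998, Chapter 1).

(F2) If the countably many $\sigma$-fields $\mathcal A_x\vee\mathcal B_x$ are independent, then $\varrho(\bigvee_x\mathcal A_x,\bigvee_x\mathcal B_x)=\sup_x\varrho(\mathcal A_x,\mathcal B_x)$. This is the theorem of Csáki and Fischer (Bradley 2005, Theorem 5.1).

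(F3) Let $V$ be a random vector and $\mathcal A$ a $\sigma$-field, and let $\zeta$ be uniform and independent of $\mathcal A\vee\sigma(V)$. There is an $\mathcal A\vee\sigma(V,\zeta)$-measurable copy $\tilde V$ of $V$, independent of $\mathcal A$, with $P(\tilde V\ne V)=\beta(\mathcal A,\sigma(V))$ (Berbee 1979).

Since $v_n\to0$, $N\asymp v_n^{-1/(2p)}$, $b\asymp n/\log d$ and $p\ge2$, we have $N\to\infty$ and

$$
N^{-2p}\le v_n,\qquad N\le Cn^{2/(4p+1)},\qquad N^4\le Cb,\qquad b^{-1}(1+N/K)^{1/2}\le Cv_n. \tag{A.1}
$$

The last inequality uses $\sqrt{\log d}/n\le v_n^{1+1/(4p)}$.

**Lemma A.1** *If $c_*$ is small enough, then* (A1) *and* (A6) *imply, for large $n$,*

$$
4\alpha(g_j+1)\le e^{-80\cdot2^j}\quad(1\le j\le J),\qquad(9\sqrt N)^N\alpha(\lceil n/3\rceil)\le e^{-9K}. \tag{A.2}
$$

*Proof* We have $g_j+1\ge2^j\tau_jb$, and each case uses one term of $\tau_j$.

- If $\gamma=1$, then $2^jb/J\ge(c/c_*)2^j$, since $J\le\log_2n$.
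- If $\gamma>1$, then $2^jb/j^2\ge cb\,2^{j/\gamma}$, and $b\to\infty$.
- If $\gamma<1$, then $2^jb/(J+1-j)^2\ge cKb\,2^{-(J-j)/\gamma}\ge c\,c_*^{-1/\gamma}2^{j/\gamma}$.

Hence, for any prescribed $\Gamma$, a small $c_*$ ensures $(g_j+1)^\gamma\ge\Gamma2^j$ for all $j$ and large $n$. A large $\Gamma$ gives the first claim. Taking $j=J$ also gives $(n/3)^\gamma\ge\Gamma K$. The second claim follows because $N\log N=o(n^\gamma)$ by (A.1). ∎

**Lemma A.2** *Let $\xi_1,\dots,\xi_K\in\mathbb R^N$ be independent, or be functions of the respective blocks of a pattern for which* (A.2) *holds. Let $\delta>0$, and suppose $P(|u^{\mathsf T}\xi_i|>\delta|u|)\le e^{-80}/2$ for all $u$ and $i$. Put $\Delta=2\delta(1+N/K)^{1/2}$ and*

$$
Q(u)=\#\{i:|u^{\mathsf T}\xi_i|>\delta|u|\},\qquad Q_*=\sup_u\#\{i:|u^{\mathsf T}\xi_i|>\Delta|u|\}.
$$

*Then $P\{Q(u)>K/8\}\le e^{-9K}$ for each $u$, and $P(Q_*>K/8)\le e^{-K}$.*

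*Proof* Fix $u$. For a subpattern of order $j$, take the expectation of the exponential of $80$ times its contribution to $Q(u)$. Let $x_j\ge1$ be the largest such expectation. Then $x_0\le3/2$, and (F1) with (A.2), or independence, gives $x_j\le x_{j-1}^2+1$. Hence $x_j+1\le(x_{j-1}+1)^2$, and

$$
\mathsf E\,e^{80Q(u)}\le(5/2)^K\le e^K .
$$

Markov's inequality gives the first claim.

Let $\varphi$ be the $N(0,\mathbf I_N)$ density. By Fubini's theorem and Markov's inequality, $\int e^{80Q}\varphi\le e^{2K}$ with probability at least $1-e^{-K}$. On this event take any unit vector $u$, and let $\varphi_u$ be the $N(\sqrt Ku,\mathbf I_N)$ density. Jensen's inequality yields

$$
80\int Q\varphi_u\le\log\int e^{80Q}\varphi+\int\varphi_u\log(\varphi_u/\varphi)\le5K/2 .
$$

For $z$ drawn from $\varphi_u$, we have $|z|\le2\sqrt{K+N}$ with probability at least $3/4$. By symmetry, $|z^{\mathsf T}\xi_i|\ge\sqrt K|u^{\mathsf T}\xi_i|$ with probability at least $1/2$. So each $i$ with $|u^{\mathsf T}\xi_i|>\Delta$ contributes at least $1/4$ to $\int Q\varphi_u\le K/32$. There are at most $K/8$ such indices. ∎

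The next two lemmas serve the lower bound. The random set below imitates the zero set of a random word of a linear code, whose inclusion probabilities are exponential in a rank function. Given $A\ge1$, put

$$
D=\lceil\log n\rceil,\quad\ell=\lfloor(\log n)/10\rfloor,\quad M=D2^\ell,\quad h=\lceil n/M\rceil,\quad\Lambda=Ah .
$$

For large $n$, $M\le n^{0.1}$ and $\Lambda\ge n^{0.9}$. Define

$$
f(x)=\min_{k\in\{1,\dots,\ell\}}\frac{x+D2^k}{k},\qquad x\ge0 .
$$

For $S\subseteq\{1,\dots,M\}$, let $\Phi(S)$ be the least value of $\sum_If(|I|)$ over families of nonempty integer intervals covering $S$, with $\Phi(\emptyset)=0$. Write

$$
\mathcal E(S,S')=\Phi(S\cup S')-\{\Phi(S)+\Phi(S')\}/2 .
$$

**Lemma A.3** *For large $n$ the following hold.*

(i) *There is a random set $R\subseteq\{1,\dots,M\}$ with $P(R\supseteq S)=e^{-\Lambda\Phi(S)}$ for all $S$. For $F\subseteq E\subseteq\{1,\dots,M\}$, the probability $P(R\cap E=F)$ is either zero or at least $e^{-\Lambda\Phi(F)}/2$.*

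(ii) *If $S\subseteq[1,i]$, $S'\subseteq[i+g+1,M]$, $g\ge1$ and $\Phi(S\cup S')\ne\Phi(S)+\Phi(S')$, then $\mathcal E(S,S')\ge g/4$.*

(iii) *If $F\not\subseteq\{i\}$, then $\mathcal E(F\cap[1,i],F\cap[i,M])\ge1/4$.*

*Proof* The function $f$ is increasing and concave, and $f\ge2D$. It is therefore subadditive, so optimal covers can be taken disjoint. Clearly $\Phi$ is monotone and subadditive.

(i) The usual uncrossing argument shows that

$$
\Phi(S\cup S')+\Phi(S\cap S')\le\Phi(S)+\Phi(S'). \tag{A.3}
$$

Indeed, pool optimal covers of $S$ and $S'$, with multiplicity. Whenever two intervals meet and neither contains the other, replace them by their union and intersection. This preserves the number of times each point is covered and, by concavity, does not raise the cost. It strictly raises $\sum|I|^2$, so the process stops. One copy of each maximal interval then gives a disjoint cover of $S\cup S'$, and the remaining intervals cover $S\cap S'$. This proves (A.3).

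For $F\subseteq E$ let

$$
\pi_E(F)=\sum_{F\subseteq S\subseteq E}(-1)^{|S\setminus F|}e^{-\Lambda\Phi(S)}. \tag{A.4}
$$

Suppose $\Phi(F\cup\{i\})=\Phi(F)$ for some $i\in E\setminus F$. By (A.3) and monotonicity, $\Phi(S\cup\{i\})=\Phi(S)$ for every $S\supseteq F$. The terms then cancel in pairs, and $\pi_E(F)=0$.

Otherwise $\Phi(S)>\Phi(F)$ in every term with $S\ne F$. The values of $\Phi$ are multiples of $1/\operatorname{lcm}(1,\dots,\ell)$, and $\operatorname{lcm}(1,\dots,\ell)\le3^\ell\le n^{0.11}$ (Hanson 1972). Thus

$$
\pi_E(F)\ge e^{-\Lambda\Phi(F)}\{1-2^M\exp(-\Lambda3^{-\ell})\}\ge e^{-\Lambda\Phi(F)}/2 .
$$

By Möbius inversion, $\pi_{\{1,\dots,M\}}$ is a probability law with the required inclusion probabilities. Inclusion–exclusion gives $P(R\cap E=F)=\pi_E(F)$.

(ii) If $k$ attains the minimum defining $f(x)$, then

$$
x\ge(k-2)D2^{k-1}. \tag{A.5}
$$

This is trivial for $k=1$, and otherwise follows by comparing $k$ with $k-1$.

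Take an optimal disjoint cover of $S\cup S'$. Since $\Phi(S\cup S')<\Phi(S)+\Phi(S')$, exactly one interval meets both $[1,i]$ and $[i+g+1,M]$. Let $x$ be its length, $k$ a minimiser for $f(x)$, and $z$ the cost of the other intervals. Deleting the $g$ middle points splits this interval in two, so

$$
\Phi(S\cup S')=z+\frac{x+D2^k}k,\qquad\Phi(S)+\Phi(S')\le z+\frac{x-g+2D2^k}k .
$$

It follows that $g<D2^k$ and $\mathcal E(S,S')\ge(x+g)/(2k)$. For $k\ge2$, (A.5) now gives $x+g\ge kg/2$, which is also true for $k=1$. This proves (ii).

(iii) Take an optimal disjoint cover of $F$. If an interval of length $x$ contains $i$, split it into two intervals that share the point $i$. This produces covers of $F\cap[1,i]$ and $F\cap[i,M]$, and hence a lower bound for $\mathcal E$. Each interval not containing $i$ contributes half its cost, which is at least $D$. With $k$ a minimiser for $f(x)$, the split interval contributes at least

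$$
\frac{x+D2^k}k-\frac{x+1+2D2^k}{2k}=\frac{x-1}{2k}\ge0 .
$$

For $x\ge2$ this is at least $1/4$: either $k\le2$, or $x\ge4(k-2)\ge k+1$ by (A.5). Since $F\not\subseteq\{i\}$, some interval contributes at least $1/4$. ∎

**Lemma A.4** *Let $0<\gamma\le1$. There is $C_2=C_2(c_1,\rho,\gamma)$ such that, for each large $n$, some stationary $\{0,1\}$-valued sequence $\{Z_t\}$ satisfies*

$$
\varrho(k)\le c_1\rho^{k^\gamma}\ \ (k\ge1),\qquad P(Z_0=1)\le4n^{-2},\qquad P(Z_1=\dots=Z_n=1)\ge e^{-C_2\kappa_n}.
$$

*Proof for $\gamma=1$.* Take $A=\max\{1,24\log(1/\rho)\}$ and $R$ from Lemma A.3. Let $T=Mh\in[n,2n]$. Let $\zeta_1,\dots,\zeta_T$ be iid Bernoulli$(n^{-3})$ variables independent of $R$. We say that time $t$ lies in cell $\lceil t/h\rceil$, and set

$$
V_t=\max\big(\mathbf 1\{\lceil t/h\rceil\in R\},\zeta_t\big),\qquad1\le t\le T .
$$

Since $f(1)\ge2D$ and $f(M)\le2M/\ell$,

$$
P(V_t=1)\le2n^{-3},\qquad P(V_1=\dots=V_T=1)\ge e^{-4An/\ell}. \tag{A.6}
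$$

Let $\phi(V_1,\dots,V_t)$ and $\psi(V_{t+k},\dots,V_T)$ have mean zero and variance one. Let $t$ lie in cell $i$ and $t+k$ in cell $i+g+1$, so $g\ge-1$. We claim that

$$
|\mathsf E\phi\psi|\le2\cdot4^M\exp\{-\Lambda\max(g,1)/4\}. \tag{A.7}
$$

Put $R_-=R\cap[1,i]$. Put $R_+=R\cap[i+g+1,M]$ if $g\ge1$, and $R_+=R\cap[i,M]$ otherwise. Given $R$, the variables $\phi$ and $\psi$ are independent, with means of the form $\bar\phi(R_-)$ and $\bar\psi(R_+)$. These means have second moments at most one. By Lemma A.3(i), on values of positive probability,

$$
|\bar\phi(S)\bar\psi(S')|\le2\exp[\Lambda\{\Phi(S)+\Phi(S')\}/2]. \tag{A.8}
$$

First let $g\ge1$. Summing over values $S$ of $R_-$ and $S'$ of $R_+$ of positive probability,

$$
\mathsf E\phi\psi=\sum_{S,S'}\{P(R_-=S,R_+=S')-P(R_-=S)P(R_+=S')\}\bar\phi(S)\bar\psi(S').
$$

By (A.4), the expression in braces is a signed sum of at most $2^M$ differences

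$$
e^{-\Lambda\Phi(F\cup F')}-e^{-\Lambda\Phi(F)-\Lambda\Phi(F')},\qquad S\subseteq F\subseteq[1,i],\quad S'\subseteq F'\subseteq[i+g+1,M].
$$

Each difference is nonnegative. By Lemma A.3(ii) and monotonicity, each is at most $\exp[-\Lambda\{\Phi(S)+\Phi(S')\}/2-\Lambda g/4]$. There are at most $2^M$ pairs $(S,S')$, so (A.8) gives (A.7).

Now let $g\le0$, and write

$$
\mathsf E\phi\psi=\sum_FP(R=F)\,\bar\phi(F\cap[1,i])\,\bar\psi(F\cap[i,M]).
$$

We bound the absolute values of three kinds of terms.

- The terms with $F\not\subseteq\{i\}$ total at most $2^{M+1}e^{-\Lambda/4}$, by $P(R=F)\le e^{-\Lambda\Phi(F)}$, (A.8) and Lemma A.3(iii).
- Let $\epsilon=P(R\ne\emptyset)\le Me^{-2D\Lambda}\le1/2$. As $\mathsf E\phi=0$, the Cauchy–Schwarz inequality gives $(1-\epsilon)|\bar\phi(\emptyset)|\le\sqrt\epsilon$, and likewise for $\psi$. The term $F=\emptyset$ is thus at most $2Me^{-2D\Lambda}$.
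- For $F=\{i\}$, let $a$ be the number of times in cell $i$ that do not exceed $t$. Then $\bar\phi(\{i\})$ is also the mean of $\phi$ given that $R=\emptyset$ and $\zeta=1$ at those times. This event has probability at least $n^{-3a}/2$, so $\bar\phi(\{i\})^2\le2n^{3a}$. Similarly $\bar\psi(\{i\})^2\le2n^{3(h-a)}$. The term is at most $2e^{-2D\Lambda}n^{3h/2}\le2e^{-\Lambda/4}$.

The total is at most $2^{M+2}e^{-\Lambda/4}$, which completes the proof of (A.7). Since $k\le3h\max(g,1)$ and $2\cdot4^Me^{-\Lambda/8}\to0$, we obtain for large $n$

$$
|\mathsf E\phi\psi|\le c_1e^{-Ak/24}\le c_1\rho^k .
$$

To obtain stationarity, take iid copies $V^{(x)}$, $x\in\mathbb Z$, of $V$ and put $Z_t=\max_{1\le u\le T}V_u^{(t-u)}$. Apply (F2) with $\mathcal A_x=\sigma(V_u^{(x)}:x+u\le0)$ and $\mathcal B_x=\sigma(V_u^{(x)}:x+u\ge k)$. This gives $\varrho(k)\le c_1\rho^k$. By (A.6), $P(Z_0=1)\le2Tn^{-3}\le4n^{-2}$. Finally, $Z_t\ge V_t^{(0)}$ for $1\le t\le n$, so (A.6) gives the last assertion.

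*Proof for $\gamma<1$.* Let $\omega_x=n^{-2}e^{-Ax^\gamma}$, with $A$ large. For each integer interval $I$ with $1\le|I|\le n$, let $\zeta_I$ be Bernoulli$(\omega_{|I|})$, independently, and put $Z_t=\max_{I\ni t}\zeta_I$. Then $P(Z_0=1)\le\sum_xx\omega_x\le n^{-2}$. The run has probability at least $\omega_n\ge e^{-2An^\gamma}$ for large $n$.

Let $\phi$ and $\psi$ be standardised functions of $\{Z_t\}_{t\le0}$ and $\{Z_t\}_{t\ge k}$. Call $I$ *crossing* if it contains $0$ and $k$. The conditional means of $\phi$ and $\psi$ given all noncrossing $\zeta_I$ depend on disjoint sets of variables, so they are uncorrelated. Reveal the finitely many crossing variables one at a time. Orthogonality of martingale differences and Jensen's inequality give

$$
|\mathsf E\phi\psi|\le\sum_{I\text{ crossing}}\omega_{|I|}\,\|\phi^{I,1}-\phi^{I,0}\|_2\,\|\psi^{I,1}-\psi^{I,0}\|_2,
$$

where the superscript $I,e$ means that $\zeta_I$ is set to $e$.

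Let $I_-=I\cap(-\infty,0]$, $a=|I_-|$ and $a'=|I\cap[k,\infty)|$. Setting $\zeta_I=1$ has the same effect on $\phi$ as setting $\zeta_{I_-}=1$, so $\|\phi^{I,1}\|_2^2\le1/\omega_a$. Also $\|\phi^{I,0}\|_2^2\le2\le1/\omega_a$. The same bounds hold for $\psi$ with $a'$. Since $a+a'\le|I|$ and $x^\gamma$ is concave,

$$
|\mathsf E\phi\psi|\le4\sum_{I\text{ crossing}}\frac{\omega_{|I|}}{\sqrt{\omega_a\omega_{a'}}}\le4\sum_{x>k}x\exp\{-A(1-2^{-\gamma})x^\gamma\}.
$$

For large $A$ this is at most $c_1\rho^{k^\gamma}$ for all $k\ge1$. ∎

### A.2. Proof of Theorem 3.1

Let $\Psi(\mathbf x)$ be the vector formed by $1$ and $\mathbf B(x_j)$, $j\in U$. Its entries are orthonormal for Lebesgue measure, so the eigenvalues of $G=\mathsf E\,\Psi\Psi^{\mathsf T}(\mathbf X_t)$ lie in $[M_1^{-1},M_2]$. Equivalence of norms for polynomials on each knot interval gives $|\Psi|^2\le CN$.

Each $m_j$ is within $CN^{-p}$ of a spline in the supremum norm (de Boor 2001, Chapter XII). Hence there is $\theta$ with

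$$
\|m-\Psi^{\mathsf T}\theta\|_\infty\le CN^{-p},\qquad\big||\theta_l|-\bar\lambda_l^{1/2}\big|\le CN^{-p}.
$$

Let $\Psi^{\mathsf T}\theta^*$ be the $L_2(P)$ projection of $m$ on the span of $\Psi$. Then $|\theta^*-\theta|\le CN^{-p}$, so $\vartheta=\theta_l^*$ has the required norm. The residual $e=m-\Psi^{\mathsf T}\theta^*$ satisfies $\mathsf E\,\Psi e=0$ and $|\Psi e|\le CN^{1-p}\le C$.

On a given block, put

$$
\hat G=b^{-1}\sum_t\Psi\Psi^{\mathsf T}(\mathbf X_t),\qquad z=b^{-1}\sum_t\Psi(\mathbf X_t)\{\varepsilon_t+e(\mathbf X_t)\}.
$$

Applying (A2) to the error part and (F1) to the bounded residual part gives

$$
\mathsf E(u^{\mathsf T}z)^2\le C|u|^2/b,\qquad\mathsf E|z|^2\le CN/b. \tag{A.9}
$$

Let $A_t=\Psi\Psi^{\mathsf T}(\mathbf X_t)-G$. It has at most $CN^2$ entries and Frobenius norm at most $CN$. By (F1),

$$
|\mathsf E\operatorname{tr}(A_0A_k)|\le C\min\{N^2,N^4\alpha(k)\}\le CN^{5/2}\alpha(k)^{1/4},\qquad k\ge1 .
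$$

Thus $\mathsf E\|\hat G-G\|_F^2\le CN^{5/2}/b$. By (A.1), the event $\|\hat G-G\|_F\le N^{-1/2}$ fails with probability at most $CN^{-1/2}$, which is below $\eta/2$ for large $n$. On this event $\hat G$ is invertible, $\|\hat G^{-1}-G^{-1}\|\le CN^{-1/2}$, and the solution of (5) is $\hat\theta=\theta^*+\hat G^{-1}z$. So, for a unit vector $u$,

$$
|u^{\mathsf T}(\hat\theta-\theta^*)|\le|(G^{-1}u)^{\mathsf T}z|+CN^{-1/2}|z| .
$$

The right side has second moment at most $C/b$ by (A.9). Chebyshev's inequality completes the proof. ∎

The last part of (A2) enters the proofs only through (A.9). In the setting of Remark 4.1, the Cauchy–Schwarz inequality and (F1) bound the lag-$k$ covariance of $\varepsilon_tu^{\mathsf T}\Psi(\mathbf X_t)$ by $C|u|^2\min\{1,N\alpha(k)^{\nu/(2+\nu)}\}$. These bounds sum to at most $C|u|^2\log N$. Hence $\delta^2$ and $\delta\Delta$ below gain a factor $\log N\asymp\log(1/v_n)$ and nothing else changes, which proves that remark.

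### A.3. Proof of Theorem 4.1

Fix $U\supseteq S_0$ with $|U|\le2s$, and $l\in U$. Apply Theorem 3.1 with $\eta=e^{-80}/2$, and put $\delta=C_\eta b^{-1/2}$. Define $\Delta,Q,Q_*$ as in Lemma A.2 for $\xi_i=W_i-\vartheta$, and $Q',Q_*'$ for $\xi_j'=W_j'-\vartheta$.

Let $\mathcal N$ be a $(\delta/\Delta)$-net of the unit sphere, with $|\mathcal N|\le(3\Delta/\delta)^N\le(9\sqrt N)^N$. Let $u_H$ be the point of $\mathcal N$ nearest to $w_H/|w_H|$, with a fixed convention for ties and for $w_H=0$. It is determined by the first pattern, which is at distance at least $n/3$ from the second. By Lemmas A.1 and A.2,

$$
P\{Q'(u_H)>K/8\}\le\sum_{u\in\mathcal N}\big[P(u_H=u)P\{Q'(u)>K/8\}+\alpha(\lceil n/3\rceil)\big]\le2e^{-9K}.
$$

Therefore all the counts

$$
Q(\vartheta),\qquad Q_*,\qquad Q_*',\qquad\max_HQ'(u_H) \tag{A.10}
$$

are at most $K/8$, except with probability $2e^{-K}+(1+2^{K+1})e^{-9K}\le3e^{-K}$. The next steps are deterministic and need only that these counts are at most $K/5$.

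Let $|H|\ge K/2$. The convex hull of $\{W_i:i\in H\}$ comes within $\Delta$ of $\vartheta$. Otherwise a separating unit vector $u$ would satisfy $u^{\mathsf T}\xi_i>\Delta$ for all $i\in H$, contrary to $Q_*\le K/5$. Hence $|w_H|\le|\vartheta|+\Delta$.

Write $w_H=|w_H|(u_H+u')$ with $|u'|\le\delta/\Delta$. For all but at most $2K/5$ indices $j$, both $|u_H^{\mathsf T}\xi_j'|\le\delta$ and $|u'^{\mathsf T}\xi_j'|\le\delta$. Taking the median gives

$$
|T_H-w_H^{\mathsf T}\vartheta|\le2\delta(|\vartheta|+\Delta).
$$

The set $I_0=\{i:|\vartheta^{\mathsf T}\xi_i|\le\delta|\vartheta|\}$ has at least $3K/4$ elements. If $H\subseteq I_0$, convexity gives $\big|w_H^{\mathsf T}\vartheta-|\vartheta|^2\big|\le\delta|\vartheta|$. In (6), choose $I=I_0$ for a lower bound and $I'=I_0$ for an upper bound. Since $|I\cap I'|\ge K/2$ always,

$$
\big|\hat\lambda_l(U)-|\vartheta|^2\big|\le3\delta|\vartheta|+2\delta\Delta .
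$$

By (A.1), $\delta^2\le\delta\Delta\le Cv_n$ and $\big||\vartheta|-\bar\lambda_l^{1/2}\big|\le Cv_n^{1/2}$. Thus

$$
|\hat\lambda_l(U)-\bar\lambda_l|\le C_0\{(\bar\lambda_lv_n)^{1/2}+v_n\}. \tag{A.11}
$$

For $l\notin U$, the left side of (A.11) is zero.

There are at most $2d^s$ sets $U=S_0\cup S$ with $|S|\le s$, each with at most $2s$ elements. So (A.11) holds for all these sets and all $l$, except with probability $12sd^se^{-K}\le12s/d$. Finally,

$$
\min_S\hat\lambda_l(S\cup S_0)\le\min_S\max_{S'}\hat\lambda_l(S\cup S')\le\max_{S'}\hat\lambda_l(S_0\cup S'),
$$

and taking the positive part cannot increase the error. ∎

### A.4. Proof of Theorem 4.2

Work on the event of Theorem 4.1. If $l\notin S_0$, then $\hat\lambda_l\le C_0v_n$. If $l\in S_0$, then $\bar\lambda_l\ge\lambda_{\min}/M_2\ge C_1^2v_n/M_2$, and for large $C_1$ this gives

$$
C_0v_n<\bar\lambda_l/2\le\hat\lambda_l\le2\bar\lambda_l\le2L^2 .
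$$

The significant variables therefore occupy the first $|S_0|$ ranks. Enlarging $C_1$ if necessary,

$$
\hat r_k\ge\frac{\lambda_{\min}}{2M_2(1+2sL^2)}>a_n\quad(k\le|S_0|),\qquad\hat r_k\le C_0v_n\le a_n\quad(k>|S_0|).
$$

Hence $\hat S=S_0$. ∎

### A.5. Proof of Theorem 4.3

(a) Take $Z$ from Lemma A.4 and put $\pi=P(Z_0=1)\in(0,4n^{-2}]$. To define $P_l$, let $Z^{(j)}$, $j\ne l$, be independent copies of $Z$, and let $Z_t^{(l)}=1$ for all $t$. Using independent auxiliary uniform variables, draw $U_{tj}$ uniformly from $[0,\pi)$ if $Z_t^{(j)}=1$, and from $[\pi,1)$ otherwise. Let $\xi_t$ be iid uniform on $[0,1)$ and $\varepsilon_t$ iid $N(0,\sigma^2)$, independent of each other and of all the above. Set

$$
X_{tj}=\xi_t+U_{tj}\pmod1,\qquad Y_t=\mu(X_{tl})+\varepsilon_t .
$$

At a fixed time, the $U_{tj}$ with $j\ne l$ are iid uniform and independent of $(\xi_t,U_{tl})$. So $\mathbf X_t$ is uniform on the cube. The observation at time $t$ is a fixed function of the time-$t$ values of independent stationary sequences, each with $\varrho(k)\le c_1\rho^{k^\gamma}$. By (F2), (A1) holds whatever the value of $d$. Assumptions (A2)–(A5) are immediate.

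From now on consider the laws of the first $n$ observations. Let $\tilde P_l$ be obtained by changing the response to $Y_t=\mu(\xi_t)+\varepsilon_t$. We have $|X_{tl}-\xi_t|\le\pi$ except with probability at most $\pi$. The total variation distance between $N(a,\sigma^2)$ and $N(a',\sigma^2)$ is at most $|a-a'|/\sigma$. Hence

$$
\|P_l-\tilde P_l\|_{\mathrm{TV}}\le n\pi(\|\mu'\|_\infty+2L)/\sigma=\mathcal O(n^{-1}).
$$

Let $P_0$ have response $\mu(\xi_t)+\varepsilon_t$, with all $d$ sequences $Z^{(j)}$ independent copies of $Z$. Then $\tilde P_l$ is $P_0$ conditioned on $Z_1^{(l)}=\dots=Z_n^{(l)}=1$, so $\tilde P_l\le e^{C_2\kappa_n}P_0$. The events $\{\tilde S=\{l\}\}$ are disjoint, and therefore

$$
\frac1d\sum_{l=1}^dP_l(\tilde S=\{l\})\le\frac{e^{C_2\kappa_n}}d+\mathcal O(n^{-1}).
$$

With $C_*=2C_2$, the first term is at most $d^{-1/2}$.

(b) Take iid uniform covariates and independent $N(0,\sigma^2)$ errors. Let $P_0$ now be the law with $m=0$. Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Put $\lambda=cv_n$ and $k=\lfloor(L/\|\psi^{(p)}\|_\infty)^{1/p}\lambda^{-1/(2p)}\rfloor$. For $e\in\{-1,1\}^k$ let

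$$
\mu_e(x)=\sqrt\lambda\sum_{j=1}^ke_j\psi(kx-j+1).
$$

For large $n$, these functions satisfy (A4) and have strength $\lambda\le1$, and $1\le k\le n$.

Let $\bar P_l$ be the mixture of the laws with $m(\mathbf x)=\mu_e(x_l)$, where $e$ is uniform. With $e'$ an independent copy of $e$,

$$
\mathsf E_0\Big(\frac{\mathrm d\bar P_l}{\mathrm dP_0}\Big)^2=\mathsf E\Big\{\int_0^1\exp(\mu_e\mu_{e'}/\sigma^2)\Big\}^n=\mathsf E\Big(a+\frac{a'}k\sum_je_je_j'\Big)^n .
$$

Here $a=\int_0^1\cosh(\lambda\psi^2/\sigma^2)\le1+C\lambda^2$ and $a'=\int_0^1\sinh(\lambda\psi^2/\sigma^2)\le C\lambda$. Using $1+x\le\exp(x)$ and $\cosh x\le\exp\{\min(|x|,x^2/2)\}$, the logarithm of this second moment is at most

$$
Cn\lambda^2+C\min(n\lambda,n^2\lambda^2/k)\le C\min\{n\lambda,\ n^2\lambda^{(4p+1)/(2p)}\}.
$$

By (1), this is at most $(\log d)/2$ when $c$ is small. Two applications of the Cauchy–Schwarz inequality give

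$$
\frac1d\sum_l\bar P_l(\tilde S=\{l\})\le d^{-3/4}\sum_lP_0(\tilde S=\{l\})^{1/2}\le d^{-1/4}\to0 .\qquad∎
$$

### A.6. Proof of Theorem 4.4

Successive blocks are at distance at least $b/2$, since $2^j/j^2\ge1/2$. Apply (F3) to the $2K$ blocks in time order, each time taking $\mathcal A$ to be generated by the earlier blocks and the earlier auxiliary uniforms. Each block, with all its coordinates, receives a copy that is independent of all earlier blocks and copies. The copy differs from the block with probability at most $\bar\beta(\lceil b/2\rceil)$.

By Markov's inequality, at most $K/16$ blocks differ from their copies, except with probability $32\bar\beta(\lceil b/2\rceil)$. This tends to zero because $b\to\infty$. The exceptional event is the same for all $U$ and $l$, so it does not enter the union bound.

Compute the counts (A.10) from the copies, but keep the directions $u_H$ computed from the original first pattern. The copies are independent, so Lemma A.2 applies without (A6). The directions $u_H$ are independent of the copies of the second pattern. Thus, for each $U\supseteq S_0$ with $|U|\le2s$ and each $l\in U$, these counts are at most $K/8$ except with probability $3e^{-K}$.

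The counts for the original data are then at most $K/8+K/16<K/5$. The rest of Sections A.3 and A.4 applies unchanged, with total failure probability at most $12s/d+32\bar\beta(\lceil b/2\rceil)\to0$. ∎
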